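\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dtv}{d_{\rm TV}}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\cok}{cok}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\SL}{SL}

\title[Second terms for ranks and sandpile groups]{The second term in the limit laws for ranks of symmetric matrices and for sandpile groups, at a fixed modulus}
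\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arratia and Earnest found the asymptotic total variation distance between the corank of a uniform random matrix over a finite field and its limit. We find this distance for symmetric matrices over a fixed prime field, with independent entries of any one fixed law that is neither uniform nor constant. We also find it for the sandpile group of an Erd\H{o}s--R\'enyi graph with fixed edge probability, reduced modulo a fixed integer $a\ge3$. This gives the second term in Wood's limit theorem.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Arratia and Earnest \cite{AE}, sharpening bounds of Fulman and Goldstein \cite{FG}, showed that the corank of a uniform $n$ by $n$ matrix over $\BF_q$ is at total variation distance
$$
(1+o(1))\ \frac{q^{-n}}{q-1}\ \prod_{i\ge1}(1-q^{-i})
$$
from its limit. They trace the discrepancy to a single rare delay in a countdown process. Their argument needs uniform entries and independent columns. We give up both, and show that the discrepancy still comes from a single rare event.

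For a prime $p$, write
$$
\pi_p:=(1-p^{-1})(1-p^{-3})(1-p^{-5})\cdots .
$$
Fix a law $\mu$ on $\BF_p$ that is neither uniform nor a point mass. Let $M$ be a symmetric $n$ by $n$ matrix whose entries on and above the diagonal are independent with law $\mu$, and let $K$ be the distributional limit of its corank. Theorem \ref{thm rank} states that
\begin{equation}\label{intro rank}
\dtv(\corank M,K)\sim\pi_p\left(n\,\mu(0)^n+s\binom n2\Big(\sum_z\mu(z)^2\Big)^{n-2}\sum_z\mu(z)^3\right),
\end{equation}
where $s$ is the number of nonzero scalars that preserve $\mu$. The two terms count zero rows and proportional pairs of rows. The theorem also covers alternating matrices, provided that $\mu$ is symmetric and $\mu(0)>0$.

Now let $S_n$ be the sandpile group of the random graph $G(n,x)$, with $x\in(0,1)$ fixed. Wood \cite{Wood} proved that for each fixed $a$, the group $S_n/aS_n$ converges in distribution to a random group $\Gamma$ whose law does not depend on $x$. Theorem \ref{thm sandpile} gives the next term of every probability in this limit theorem. For $a\ge3$ it implies
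\begin{equation}\label{intro sandpile}
\dtv(S_n/aS_n,\Gamma)\sim C_{a,x}\cdot
\begin{cases}
n(1-x)^{n-1}&\text{if }x<1/2,\\[2pt]
\binom n2\big(x^2+(1-x)^2\big)^{n-2}&\text{if }x\ge1/2,
\end{cases}
\end{equation}
with a constant $C_{a,x}>0$ that we identify. Here the rare event is an isolated vertex, or a pair of twin vertices. For instance, if $\tau_n$ is the number of spanning trees of $G(n,1/2)$ and $p$ is a fixed odd prime, then
\begin{align}
\PP(p\nmid\tau_n)&=\pi_p\Big(1-\big(\tfrac2p+o(1)\big)\,n^22^{-n}\Big),\label{trees odd}\\
\PP(\tau_n\equiv2\bmod4)&=\tfrac12\pi_2\Big(1-(1+o(1))\,n^22^{-n}\Big).\label{trees even}
\end{align}

Wood's moment method, extended to alternating matrices in \cite{NW}, gives no rate of convergence. Exponentially small error bounds for ranks of symmetric matrices were proved by Koenig and Nguyen \cite{KN} for nearly uniform entries, and by Ferber, Jain, Sah and Sawhney \cite{FJSS} for random signs. Shen \cite{Shen} recently obtained errors $O(e^{-cn})$ for cokernels of symmetric and alternating matrices, and remarks that these are not expected to be sharp. We know of no earlier determination of even the exponential rate in \eqref{intro rank} or \eqref{intro sandpile}. In characteristic zero, repeated rows give the exponential rate of singularity for symmetric sign matrices \cite{OAI}. Over a finite ring the task is different, since their effect must be separated from a main term of order one.

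Our main tool is Theorem \ref{thm cutoff}, which reduces these problems to finitely many explicit sums, with an error smaller than any prescribed exponential. The modulus and the entry law are fixed throughout. We do not treat fields of nonprime order, or the Hermitian and skew centrosymmetric classes of \cite{FG}.

\section{A spin system from linear algebra}

Fix $a\ge2$, and put $R=\BZ/a\BZ$ and $\psi(z)=e^{2\pi iz/a}$. Let $\xi\in R$ have law $\mu$, and put $\hat\mu(z)=\E\psi(z\xi)$. We assume that $\xi$ is nonconstant modulo each prime $p\mid a$. Then there is $\theta\in[1/2,1)$ with
$$
|\hat\mu(z)|\le\theta\ \text{ for }z\ne0,\qquad \PP(\xi\equiv z\bmod p)\le\theta\ \text{ for all }z\text{ and }p\mid a .
$$

\subsection{Three models}

Let $M=\sum\xi_{ij}E_{ij}$, where the $\xi_{ij}$ are independent copies of $\xi$, and the $n$ by $n$ matrices $E_{ij}$ are one of the following families.
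\begin{itemize}
\item[(S)] $E_{ii}=e_ie_i^T$, and $E_{ij}=e_ie_j^T+e_je_i^T$ for $1\le i<j\le n$.
\item[(A)] $E_{ij}=e_ie_j^T-e_je_i^T$ for $1\le i<j\le n$. Here we assume $\xi=^d-\xi$.
\item[(L)] $E_{ij}=(e_i-e_j)(e_i-e_j)^T$ for $0\le i<j\le n$, with $e_0=0$.
\end{itemize}
Model (L) is the reduced Laplacian of a graph with edge weights $\xi_{ij}$. We call the indices \emph{sites}. Their number is $\nu=n$ in (S) and (A), and $\nu=n+1$ in (L).

Let $\cM_n$ be the module of symmetric matrices in (S) and (L), and of alternating matrices in (A). Let $U_n$ be uniform on $\cM_n$. In each model, the $E_{ij}$ with $j\le t$ are a basis of $\cM_t$, viewed as the upper left corner of $\cM_n$.

An \emph{invariant} is a function $F:\cM_n\to[-1,1]$ with $F(g^TMg)=F(M)$ for all $g\in\SL_n(R)$. Functions of the cokernel and the determinant are examples. The constants $c>0$ and $C$, and those implicit in $O$ and $o$, never depend on $n$ or $F$.

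\subsection{Forms and labelings}

A \emph{form} is a linear map $Q:\cM_n\to R$. Fourier inversion gives
\begin{equation}\label{fourier}
\E F(M)=\sum_Q\hat F(Q)\,w(Q),
\end{equation}
where $\hat F(Q)=\E F(U_n)\psi(-Q(U_n))$ and $w(Q)=\prod\hat\mu(Q(E_{ij}))$.

In (S) and (L), put $q(v)=Q(vv^T)$ and $b(v,v')=q(v+v')-q(v)-q(v')$. In (A), put $q=0$ and $b(v,v')=Q(vv'^T-v'v^T)$. The pair $(q,b)$ determines $Q$. Its \emph{radical} is the submodule of those $v$ with $q(v)=0$ and $b(v,\cdot)=0$. The \emph{type} $H(Q)$ is the quotient of $R^n$ by the radical, equipped with $q$ and $b$, up to isomorphism. There are finitely many types of each order. When a type $H$ is fixed, constants may depend on it.

\begin{observation}\label{obs type}
Let $\perp$ refer to $b$.
\begin{enumerate}
\item In a type $H$ we have $|H^\perp|\le2$, and $q$ is injective on $H^\perp$. Every subgroup $L$ satisfies $|L|\,|L^\perp|=|H|\,|L\cap H^\perp|$.
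\item Restricting $(q,b)$ to a submodule with cyclic quotient divides the order of the type by a factor between $1$ and $a^2$.
\end{enumerate}
\end{observation}

\begin{proof}
On $H^\perp$ the map $q$ is additive with trivial kernel, and $2q(v)=b(v,v)=0$. The formula in (1) is duality of finite abelian groups. For (2), let $V=V'+Re$. The radical of $V'$ contains every radical vector of $V$ that lies in $V'$. Conversely, a radical vector $v$ of $V'$ is radical in $V$ as soon as $b(v,e)=0$.
\end{proof}

A \emph{labeling} $u$ assigns an element $u_i\in H$ to each site. It defines a form $Q_u$, by pulling back $(q,b)$ along $e_i\mapsto u_i$ in (S) and (A), and along $e_i\mapsto u_i-u_0$ in (L). A \emph{flat} of $H$ means a subgroup in (S) and (A), and a coset of a subgroup in (L). A labeling is \emph{generating} if no proper flat contains its labels. The forms of type $H$ are exactly the $Q_u$ with $u$ generating. Each arises $\alpha(H)$ times, where $\alpha(H)=|\Aut H|$ in (S) and (A), and $\alpha(H)=|H|\,|\Aut H|$ in (L).

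Put $\beta(y,y')=b(y,y')$ in (S) and (A), and $\beta(y,y')=q(y-y')$ in (L). Then
$$
w(u):=w(Q_u)=\prod_{i<j}\hat\mu(\beta(u_i,u_j))\ \Big[\prod_i\hat\mu(q(u_i))\Big].
$$
Here and in \eqref{cell sum}, the factor in square brackets is present only in model (S). We write
$$
\cZ(H):=\sum_{u\text{ generating}}w(u).
$$

\subsection{Cells}

Call $L\subset H$ \emph{null} if $\beta$ vanishes on $L\times L$. The flat generated by a null set is null. In model (L) this follows from
$$
b(y-y'',y'-y'')=q(y-y'')+q(y'-y'')-q(y-y').
$$
Thus maximal null sets are flats.

A \emph{cell} is specified by a maximal null flat $L$, a set $D$ of $d\le|H|\nu^{2/3}$ sites, and labels $u_i\notin L$ for $i\in D$. We call the sites in $D$ \emph{defects}, and we require that no proper flat contain both $L$ and their labels. The cell consists of all ways to label the other sites by elements of $L$. There are $e^{o(n)}$ cells, and for fixed $d$ there are $O(n^d)$. The sum of $w$ over a cell factors as
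\begin{equation}\label{cell sum}
w_D\,(|L|\gamma)^{\nu-d},\qquad \gamma:=\E_{y\in L}\,\big[\hat\mu(q(y))\big]\prod_{i\in D}\hat\mu(\beta(u_i,y)),
\end{equation}
where $w_D$ is the product of those factors of $w$ that involve only defects.

A labeling is \emph{thin} if all but at most $2|H|\nu^{2/3}$ of its labels lie in a null flat $I$ that is not maximal. For a given $I$, there are $|I|^ne^{o(n)}$ such labelings.

\begin{observation}\label{obs cells}
The sum of $|w|$ over the generating labelings that lie in no cell is $O(e^{-cn^{4/3}})$. Each labeling lies in $O(1)$ cells. If it lies in two cells, or lies in one and is not generating, then it is thin.
\end{observation}

\begin{proof}
Consider the values that a generating labeling takes at least $\nu^{2/3}$ times. If they form a null set, the labeling lies in a cell. Otherwise at least $cn^{4/3}$ factors of $w$ have modulus at most $\theta$, and there are only $|H|^\nu$ labelings.

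A cell containing a given labeling is determined by $L$. If $L$ and $L'$ both occur, take $I=L\cap L'$. If the labels lie in a proper flat $H'$, then $L\not\subset H'$, and we take $I=L\cap H'$.
\end{proof}

\section{Easy bounds on coefficients and weights}

We use the following standard fact \cite{DG}. If a finite $R$-module can be generated by fewer than $t$ elements, then $\SL_t(R)$ acts transitively on its generating $t$-tuples.

\begin{lemma}\label{lem orbit}
Let $W$ be a $j$ by $t$ matrix, with $j\ge0$. Suppose that $G:\cM_t\to[-1,1]$ satisfies $G(g^TBg)=G(B)$ for all $g\in\SL_t(R)$ with $Wg=W$. Then every form $Q$ of type $H$ has
$$
|\hat G(Q)|\le C\,|H|^{-(t-j)/2},
$$
with $C$ depending only on $H$. If $j=0$ and $t$ is large, then $\hat G(Q)$ has the same value $\hat G(H)$ for all such $Q$.
\end{lemma}

\begin{proof}
We may assume that $t-j$ is large. After a change of basis, $W$ is supported on its first $j$ columns. Then every $g\in\SL_t(R)$ whose first $j$ rows are those of the identity is allowed. Write $Q=Q_u$ for a generating column $u\in H^t$, taking $u_0=0$ in (L). Since $Q_u(g^TBg)=Q_{gu}(B)$, we have $\hat G(Q_{gu})=\hat G(Q_u)$.

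Apply transitivity in $H/\langle u_1,\dots,u_j\rangle$, and then add combinations of $u_1,\dots,u_j$ to the other entries. This reaches every generating tuple that begins with $u_1,\dots,u_j$. There are at least $|H|^{t-j}/2$ of these, and they give at least $|H|^{t-j}/(2|\Aut H|)$ forms with the same coefficient. Now use $\sum_Q|\hat G(Q)|^2\le1$.
\end{proof}

Define $\kappa\in(0,1)$ by $a^{-\kappa}=(1+\theta)/2$.

\begin{lemma}\label{lem weight}
The sum of $|w(Q)|$ over the forms on $\cM_t$ of type $H$ is at most $C\,\big(3|H|^{(1-\kappa)/2}\big)^t$.
\end{lemma}

\begin{proof}
Consider a cell, translated in model (L) so that $L$ is a subgroup. The functions $\beta(u_i,\cdot)$, for $i\in D$, are affine on $L$, with linear parts $\pm b(u_i,\cdot)$. The common kernel of these linear parts lies in $H^\perp$, so it has order at most $2$.

Reveal the values of these functions in turn, at a uniform $y\in L$. At least $\log_a(|L|/2)$ of the steps shrink the common kernel. At each such step, the conditional chance of the value zero is at most $1/2$. Hence
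$$
\sum_{y\in L}\prod_{i\in D}|\hat\mu(\beta(u_i,y))|\le|L|\,(|L|/2)^{-\kappa}\le2|H|^{(1-\kappa)/2},
$$
where we used $|L|^2\le2|H|$ from Observation \ref{obs type}. There are $e^{o(t)}$ cells, and Observation \ref{obs cells} covers the remaining labelings.
\end{proof}

\section{Two technical lemmas}

\begin{lemma}\label{lem bilinear}
There is $\kappa'\in(0,1]$, depending only on $a$ and $\theta$, with the following property. Let $y,z$ be independent vectors with independent entries of law $\mu$. For every matrix $\Theta$ over $R$, and all functions with $|f_1|,|f_2|\le1$,
$$
\big|\E f_1(y)f_2(z)\,\psi(y^T\Theta z)\big|\le|\im\Theta|^{-\kappa'}.
$$
\end{lemma}

\begin{proof}
Choose $r\ge\log_a|\im\Theta|$ rows of $\Theta$, each outside the span of those chosen before it. Let $z'$ be an independent copy of $z$. By Cauchy--Schwarz, the square of the left side is at most $\E\theta^k$, where $k$ counts the chosen rows in which $\Theta(z-z')$ is nonzero. This equals $\PP(\Theta_Tz=\Theta_Tz')$, where the set $T$ contains each chosen row independently with probability $1-\theta$.

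Fix $T$ and $z'$. The rows of $\Theta_T$ span at least $2^{|T|}$ vectors, and therefore so do its columns. Thus at least $|T|\log_a2$ columns lie outside the span of the earlier columns. Reveal $z$ from its last entry to its first. At each of these columns, the equation prescribes the entry modulo some prime. The square of the left side is therefore at most $\big(\theta+(1-\theta)\theta^{\log_a2}\big)^r$.
\end{proof}

From now on put $j=\lceil n^{2/3}\rceil$. Let $A$ be a principal submatrix of $M$, of size $m$. Split its indices into two halves, as equally as possible, and write $A_{12}$ for the upper right block. Call $A$ \emph{good} if, modulo every prime $p\mid a$, the block $A_{12}$ has rank at least $\lfloor m/2\rfloor-j$, and $A$ has corank at most $j$ however its diagonal is changed. This depends only on the off-diagonal entries of $A$.

\begin{lemma}\label{lem good}
We have $\PP(A\text{ is not good})=O(e^{-cn^{4/3}})$. If $A$ is good, then there is $A^*\in\cM_m$ with
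$$
A^*AA^*=A^*,\qquad I-AA^*=YZ,
$$
where $Z$ has $j$ rows, and $A^*_{12}$ has rank at least $\lfloor m/2\rfloor-2j$ modulo each $p\mid a$.
\end{lemma}

\begin{proof}
Work modulo $p$. If the corank is at least $j$, there is a set $J$ of $j$ indices such that the rows outside $J$ span the row space. The columns outside $J$ then span the column space, so the $J\times J$ block is determined by the other entries. A union bound over $J$ and the diagonal gives probability at most $(2p)^m\theta^{j(j-1)/2}$.

A random row lies in a given subspace of codimension $j$ with probability at most $\theta^j$. So a square submatrix of $A_{12}$ has $j$ rows in the span of its other rows with probability at most $2^m\theta^{j^2}$. This proves the first claim.

By the Chinese remainder theorem, it suffices to construct $A^*$ when $a$ is a power of $p$. A set of rows forming a basis modulo $p$ indexes an invertible principal submatrix. Let $A^*$ be its inverse, padded with zeros. Then $I-AA^*$ has at most $j$ nonzero rows. Modulo $p$, consider the vectors $v$ supported on the second half, with $A^*_{12}v=0$ and $Zv=0$. They satisfy $AA^*v=v$, so $v\mapsto A^*v$ maps them injectively into $\ker A_{12}$. Hence $\dim\ker A^*_{12}\le\dim\ker A_{12}+j$.
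\end{proof}

\section{Discarding the large types}

\begin{theorem}\label{thm cutoff}
In each of the three models, for every $\delta>0$ and all sufficiently large fixed $N$, uniformly over invariants $F$,
\begin{equation}\label{cutoff}
\E F(M)=\E F(U_n)+\sum_{1<|H|\le N}\frac{\hat F(H)}{\alpha(H)}\,\cZ(H)+O(\delta^n).
\end{equation}
\end{theorem}

\begin{proof}
We must bound the part of \eqref{fourier} with $|H(Q)|>N$. For such a $Q$, let $t$ be the first index for which the restriction $P$ of $Q$ to $\cM_t$ has $|H(P)|>N$. Let $\cP_t$ be the set of restrictions that arise in this way. By Observation \ref{obs type}, each $P\in\cP_t$ has $|H(P)|\le a^2N$, and every extension of $P$ is one of the forms under consideration. So the sum to be bounded is
\begin{equation}\label{stopped}
\sum_{t\le n}\ \sum_{P\in\cP_t}w(P)\,\E f(P),\qquad f(P):=\E_{B\in\cM_t}F(M'+B)\,\psi(-P(B)),
\end{equation}
where $M'$ is $M$ with the terms belonging to $\cM_t$ removed. Write
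$$
M'=\begin{pmatrix}B_0&\sigma X^T\\X&A\end{pmatrix},
$$
with $\sigma=-1$ in (A) and $\sigma=1$ otherwise. In (S) and (A) we have $B_0=0$. In (L), the matrix $B_0$ is linear in $X$, and $A$ depends on $X$ only through the row sums of $X$.

There are $e^{O(n)}$ terms in \eqref{stopped}, and $|f|\le1$. By Lemma \ref{lem good} we may therefore restrict each expectation to the event that $A$ is good. Put
$$
G_W(B):=F\begin{pmatrix}B&\sigma(YW)^T\\YW&A\end{pmatrix}.
$$
This function satisfies the hypothesis of Lemma \ref{lem orbit}. Congruence by $\left(\begin{smallmatrix}I&0\\-A^*X&I\end{smallmatrix}\right)$ shows that $F(M'+B)=G_{ZX}(B+B_0-\sigma X^TA^*X)$. Consequently
\begin{equation}\label{schur}
f(P)=\psi\big(P(B_0-\sigma X^TA^*X)\big)\ \hat G_{ZX}(P).
\end{equation}
Let $\epsilon=\kappa'/10$, which does not depend on $N$.

\emph{Case $t\ge\epsilon n$.} For $P$ of type $H$, Lemma \ref{lem orbit} gives $|f(P)|\le e^{o(n)}|H|^{-t/2}$. Combine this with Lemma \ref{lem weight}, for each of the finitely many types with $N<|H|\le a^2N$. If $3N^{-\kappa/2}<1$, these terms of \eqref{stopped} have total modulus at most
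\begin{equation}\label{late}
e^{o(n)}\big(3N^{-\kappa/2}\big)^{\epsilon n}.
\end{equation}

\emph{Case $t<\epsilon n$.} Here we use the oscillation of the first factor in \eqref{schur}. Choose a set $T$ of at most $\log_2(a^2N)$ indices whose basis vectors generate $H(P)$. The matrix $b_T=(b(e_i,e_{i'}))_{i,i'\in T}$ has $|\im b_T|\ge|H(P)|/2>N/2$.

Condition on all of the independent variables except the entries of $X$ in the columns $T$. Split the remaining expectation according to the row sums of $X$, which have at most $a^n$ possible values and determine $A,A^*,Y,Z$. Split it further according to $ZX$, which has at most $a^{j|T|}=e^{o(n)}$ possible values. On each piece the second factor in \eqref{schur} is a constant of modulus at most one. The indicator of the piece is an average of functions $\psi(\ell(X))$ with $\ell$ affine.

If $x_k$ denotes row $k$ of $X$, then
$$
P(X^TA^*X)=\sum_kA^*_{kk}\,q(x_k)+\sum_{k<l}A^*_{kl}\,b(x_k,x_l).
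$$
Let $y$ and $z$ list the free entries in the first and second halves of the rows. The whole phase is then a function of $y$, plus a function of $z$, plus $y^T\Theta z$ with $\Theta=\pm A^*_{12}\otimes b_T$. Modulo every $p\mid a$, the block $A^*_{12}$ has rank at least $n/5$. So its Smith normal form contains at least $n/5$ units, and $|\im\Theta|\ge(N/2)^{n/5}$. By Lemma \ref{lem bilinear}, the conditional expectation of $f(P)$ has modulus at most $e^{o(n)}a^n(N/2)^{-2\epsilon n}$. Since $|\cP_t|\le C(a^2N)^{\epsilon n}$, these terms have total modulus at most
\begin{equation}\label{early}
e^{o(n)}\big(2a^2N^{-\epsilon}\big)^n.
\end{equation}

For large $N$, both \eqref{late} and \eqref{early} are $O(\delta^n)$.
\end{proof}

\begin{remark}
Sums resembling $\cZ(H)$ occur in Wood's moment computations \cite{Wood}. Schur complements and quadratic exponential sums are used in \cite{FJSS,Shen}, following unpublished work of Maples, and the decoupling into two halves goes back to \cite{CTV}. Lvov \cite{Lvov} treats general invariants of matrices without symmetry by comparison with uniform entries. We believe that the stopping rule in \eqref{stopped} is new.

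The stopping rule avoids a difficulty with moments. For symmetric matrices, the series expressing the probability of invertibility in terms of the limiting moments has $k$th term of order $p^{-k}$. Exponential accuracy from that series would need moments of order proportional to $n$.
\end{remark}

\section{Total variation distances, for the corank}

In this section $a=p$ is prime, and the model is (S) or (A). Define $K_n$ by
$$
\PP(K_n=k)=\frac{\pi_p}{\prod_{i=1}^k(p^i-1)}\ \text{ in (S)},\qquad
\PP(K_n=k)=\frac{\pi_p\,p^k\,1(k\equiv n\bmod2)}{\prod_{i=1}^k(p^i-1)}\ \text{ in (A)}.
$$
Fulman and Goldstein \cite{FG} proved that
\begin{equation}\label{FG}
\dtv(\corank U_n,K_n)=O(p^{-n}).
\end{equation}
We also use two consequences of the classical enumerations \cite{Mac,FG}. First, $\PP(\corank U_n=k)=O(p^{-k(k-1)/2})$, so every fixed exponential moment of the corank is bounded. Second, let $p$ be odd and let $\chi$ be the quadratic character. The mean of $\chi(\det)$ over invertible symmetric $k$ by $k$ matrices is
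\begin{equation}\label{disc}
0\ \text{ for odd }k,\qquad(\chi(-1)/p)^{k/2}\ \text{ for even }k.
\end{equation}

\begin{lemma}\label{lem odd}
If the invariant $F$ depends only on the corank, and $H$ has dimension $h$, then $|\hat F(H)|\le C\,p^{-n\lceil h/2\rceil}$.
\end{lemma}

\begin{proof}
We use induction on $h$. For even $h$, which is the only case in (A), this is Lemma \ref{lem orbit}. Let $h$ be odd, and put $\phi(B)=\E_{u\in H^n}\psi(-Q_u(B))$. Then
$$
\E F(U_n)\phi(U_n)=\E_{u\in H^n}\hat F(Q_u).
$$
The labels span a subspace of codimension $r\ge1$ with probability $O(p^{-rn})$. In that case $h-2r\le\dim H(Q_u)<h$, by Observation \ref{obs type}. By induction, these $u$ contribute $O(p^{-n(h+1)/2})$. It remains to prove the same bound for the left side.

For odd $p$, diagonalize $q$, so that $\phi(B)$ is a product of $h$ normalized Gauss sums. If $B$ has rank $k$ and its nondegenerate part has determinant $\Delta$, then $\phi(B)=\omega_k\chi(\Delta)p^{-hk/2}$, where $\omega_k$ has modulus one and depends only on $k$ and $H$. Given the rank, \eqref{disc} supplies a further factor of at most $p^{-k/2}$.

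For $p=2$, the form $b$ is alternating, so $H^\perp$ has a nonzero element, on which $q=1$. Averaging over $H^\perp$ shows that $\phi(B)=0$ unless $B$ has zero diagonal. This event has probability $2^{-n}$, and given it, $U_n$ is uniform alternating. The quadratic function $u\mapsto Q_u(B)$ has polar form $B\otimes b$, so $|\phi(B)|\le2^{-(h-1)k/2}$ when $B$ has rank $k$.

In both cases, averaging over $k$ finishes the proof.
\end{proof}

Put $\rho_1=\mu(0)$ and $\rho_2=\sum_z\mu(z)^2$. Let $s$ be the number of $r\in\BF_p^*$ with $r\xi=^d\xi$, and define
$$
\lambda_n:=\begin{cases}
n\rho_1^n+s\binom n2\rho_2^{n-2}\sum_z\mu(z)^3&\text{in (S)},\\[3pt]
n\rho_1^{n-1}+s\binom n2\rho_2^{n-2}\mu(0)&\text{in (A)}.
\end{cases}
$$

\begin{theorem}\label{thm rank}
Fix a prime $p$, and a law $\mu$ on $\BF_p$ that is neither uniform nor a point mass. In model {\rm(A)}, assume that $\mu$ is symmetric and $\mu(0)>0$. Then
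$$
\sum_k\Big|\PP(\corank M=k)-(1-\lambda_n)\PP(K_n=k)-\lambda_n\PP(K_{n-1}+1=k)\Big|=O(\lambda_n/n).
$$
Hence $\dtv(\corank M,K_n)\sim\pi_p\lambda_n$, except in model {\rm(A)} with $n$ odd, where the distance is asymptotic to $\pi_p\lambda_n/(p-1)$.
\end{theorem}

\begin{proof}
Put $\rho=\max(\rho_1,\rho_2)$, and call a quantity \emph{negligible} if it is $O((\rho-c)^n)$. Our assumptions give $\rho>1/p$ and $\lambda_n\asymp n\rho_1^n+n^2\rho_2^n$. Let $F$ be a function of the corank with $|F|\le1$. Choose $N\ge p^4$ so that the error in \eqref{cutoff} is negligible.

\emph{The cells that matter.} Fix a type $H$ of dimension $h>0$. A null flat has dimension at most $\lceil h/2\rceil$. By Lemma \ref{lem odd}, the thin labelings and the cells with $\dim L<\lceil h/2\rceil$ contribute at most $p^{-n}e^{o(n)}$, which is negligible. By Observation \ref{obs cells}, we may replace $\cZ(H)$ by the sum of \eqref{cell sum} over the other cells. Each of them contributes $O(|\gamma|^{n-d})$ to \eqref{cutoff}.

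In these cells $L=L^\perp$. This follows by counting dimensions if $b$ is nondegenerate, and by maximality if $b$ is alternating. So the linear functions $\ell_i=b(u_i,\cdot)$, for $i\in D$, are nonzero on $L$. The restriction $\ell_0$ of $q$ to $L$ is zero, except in (S) with $p=2$, where it is linear. Thus
$$
\gamma=\PP\Big(\xi_0\ell_0+\sum_{i\in D}\xi_i\ell_i=0\Big),
$$
with independent copies $\xi_i$ of $\xi$. If one of the functions is nonzero, then $\gamma=\rho_1$. If two are, then $\gamma\le\rho_2$ by Cauchy--Schwarz. If three or more are, then H\"older's inequality in \eqref{cell sum} gives
$$
\gamma\le\frac1p\sum_z|\hat\mu(z)|^3<\frac1p\sum_z|\hat\mu(z)|^2=\rho_2,
$$
and these cells are negligible in total. The remaining cells with $\ell_0\ne0$ contribute $O(\rho_1^n+n\rho_2^n)=O(\lambda_n/n)$.

Now suppose $\ell_0=0$, which forces $d\ge1$ because $H\ne0$. By symmetry, consider $D=\{1\}$ or $D=\{1,2\}$. If $\ell_1,\ell_2$ are independent, then $\gamma=\rho_1^2<\rho_2$. If $\ell_2=-r\ell_1$, then $\gamma=\PP(\xi_1=r\xi_2)$, which is less than $\rho_2$ unless $r\xi=^d\xi$. We are left with $s+1$ kinds of cell: those with one defect, and those with two defects and $\ell_2=-r\ell_1$ for one of the $s$ scalars $r$. Each kind contributes
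\begin{equation}\label{kind}
\binom\nu d\rho_d^{\,\nu-d}\,\Sigma,\qquad
\Sigma:=\sum_{1<|H|\le N}\frac{\hat F(H)}{\alpha(H)}\sum w_D\,|L|^{\nu-d},
\end{equation}
where the inner sum is over the cells of that kind with $D=\{1,\dots,d\}$.

\emph{Planting a defect.} For each kind we define a random matrix $M^\circ$. Its upper left $d$ by $d$ corner is distributed as in $M$. Its other entries are independent of the corner, and are uniform subject to $M^\circ_{1i}=0$ for $i>1$ when $d=1$, or to $M^\circ_{1i}=rM^\circ_{2i}$ for $i>2$ when $d=2$. We claim that
\begin{equation}\label{planted}
\Sigma=\E F(M^\circ)-\E F(U_n)+O(e^{-cn}).
\end{equation}
Apply \eqref{fourier} to $M^\circ$. The weight of a labeling is zero unless $q$ and $b$ vanish on the labels $u_i$ with $i>d$ and, when $d=2$, also $r\,b(u_1,u_i)+b(u_2,u_i)=0$ for those $i$. When these conditions hold, the weight is the factor from the corner. Only types of order at most $p^4$ occur, by Observation \ref{obs type}, and each generating labeling of nonzero weight lies in a cell with $D\subset\{1,\dots,d\}$. Thin labelings and cells with small $L$ again contribute $O(e^{-cn})$. For the other labelings, the $u_i$ with $i>d$ span $L$. The conditions then say exactly that the cell is of the given kind, and the weight is $w_D$. This proves \eqref{planted}.

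\emph{The corank of $M^\circ$.} Prescribing one diagonal entry of $U_n$ changes the mean of an invariant by $O(p^{-n/2})$. Indeed, the change involves only $p-1$ Fourier coefficients at nonzero forms, and Lemma \ref{lem orbit} applies.

Let $v=e_1$ if $d=1$, and $v=e_1-re_2$ if $d=2$. Condition on the corner, and use the basis $v,e_2,\dots,e_n$, in which the first row vanishes outside the corner. If $M^\circ v=0$, then a zero row and column split off. Otherwise an invertible block of size one or two splits off, and in (A) its size is two. In either case the remaining matrix is uniform, apart from at most one prescribed diagonal entry. By \eqref{FG}, the corank is within $O(e^{-cn})$ in total variation of $K_{n-1}+1$ in the first case, and of $K_n$ in the second.

For $d=1$, the probability that $M^\circ v=0$ is $\mu(0)$ in (S) and $1$ in (A). For $d=2$, it is $\sum_z\mu(z)^3$ in (S) and $\mu(0)$ in (A). Substituting in \eqref{kind}, and taking the supremum over $F$, proves the first assertion.

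It follows that the distance is asymptotic to $\lambda_n\,\dtv(K_{n-1}+1,K_n)$. The ratio $\PP(K_{n-1}+1=k)/\PP(K_n=k)$ is $p^k-1$ in (S), and $(p^k-1)/p$ in (A). As in \cite{AE}, the ratio is below one only at the smallest possible $k$. This gives the constants $\pi_p$ and $\pi_p/(p-1)$.
\end{proof}

\begin{example}
For a symmetric matrix of independent fair signs, reduced modulo a fixed odd prime, $\lambda_n=n(n-1)2^{-n}$. The distance is asymptotic to $\pi_p\,n^22^{-n}$, so its order does not depend on $p$.
\end{example}

\section{Total variation distances, for the sandpile group}

We return to a general modulus $a$, and take model (L) with $\PP(\xi=1)=x=1-\PP(\xi=0)$. In this section $n$ is the number of \emph{vertices}. They are named $1,\dots,n$, vertex $n$ is the deleted one, and $M$ has size $n-1$. The sandpile group $S_n$ is the cokernel of the reduced Laplacian over $\BZ$, which is infinite when the graph is disconnected. Thus $S_n/aS_n\cong\cok M$. Put
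$$
\rho_1=1-x,\qquad\rho_2=x^2+(1-x)^2,\qquad
\lambda_n=\begin{cases}n\rho_1^{n-1}&\text{if }x<1/2,\\ \binom n2\rho_2^{n-2}&\text{if }x\ge1/2.\end{cases}
$$
We refer to $x=1/2$ with $a$ even as the \emph{critical case}.

We need two kinds of planted Laplacian. In $T_{\rm iso}$, the edges at vertex $1$ have weight zero, and the other weights are independent and uniform on $R$. For $r\mid a$, define $T_r$ as follows. The edge $\{1,2\}$ has weight $\xi$. The other weights are independent of $\xi$, and are uniform subject to the edges $\{1,i\}$ and $\{2,i\}$ having congruent weights modulo $r$, for every $i\ge3$.

\begin{proposition}\label{prop graph}
Fix $x\in(0,1)$ and $a\ge2$. Uniformly over invariants $F$,
$$
\E F(M)=\E F(U_{n-1})+\lambda_n\big(\E F(T^+)-\E F(T^-)\big)+O(\lambda_n/n).
$$
Here $T^+=T_{\rm iso}$ if $x<1/2$, and $T^+=T_a$ if $x\ge1/2$. Also $T^-=T_2$ in the critical case, and $T^-=U_{n-1}$ otherwise.
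\end{proposition}

\begin{proof}
Define negligible as before, with $\rho=\max(\rho_1,\rho_2)$. Note that $\rho_2\ge1/2$, with equality only for $x=1/2$. Choose $N\ge a^4$ so that the error in \eqref{cutoff} is negligible, and fix a type $H\ne0$. By Lemma \ref{lem orbit}, $|\hat F(H)|\le C|H|^{-n/2}$.

After translation, a null flat is a subgroup $L$ on which $q$ vanishes. Observation \ref{obs type} gives
$$
|L|=\sqrt{|H|/k},\qquad k:=|L^\perp/L|.
$$
A null flat that is not maximal therefore has at most $\sqrt{|H|}/2$ elements, and at most $\sqrt{|H|}/3$ if $a$ is odd. So thin labelings are negligible outside the critical case. We return to that case at the end.

Every cell has $d\ge1$, and contributes $O\big((|\gamma|/\sqrt k)^{n-d}\big)$ to \eqref{cutoff}. For a defect $i$, consider the affine function
$$
\beta_i(y):=\beta(u_i,y)=q(u_i)-b(u_i,y),\qquad y\in L.
$$
It is not identically zero, by maximality of $L$, and it is constant exactly when $u_i\in L^\perp$. If it is nonconstant, then $\E_y\psi(\beta_i(y))=0$, so that
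\begin{equation}\label{two means}
\E_y\,\hat\mu(\beta_i(y))=\rho_1,\qquad\E_y\,|\hat\mu(\beta_i(y))|^2=\rho_2.
\end{equation}

\emph{Cells with $k\ge2$.} If some $\beta_i$ is nonconstant, then \eqref{two means} and Cauchy--Schwarz give $|\gamma|\le\rho$, and these cells are negligible. Suppose that all $\beta_i$ are constant. If $k\ge4$, then $|\gamma|/\sqrt k\le\theta/2<\rho$. If $k=2$, then $4q(u_i)=q(2u_i)=0$. If $k=3$, then $9q(u_i)=q(3u_i)=0$ and $6q(u_i)=b(u_i,3u_i)=0$. In these two cases $\psi(q(u_i))$ has order $2$, $3$ or $4$, so $|\hat\mu(q(u_i))|^2\le\rho_2$. Hence
$$
|\gamma|/\sqrt k\le\sqrt{\rho_2^d/2}\le\rho_2,
$$
and the last inequality is strict unless $d=1$ and $x=1/2$. All cells with $k\ge2$ together contribute $O(\lambda_n/n)$.

\emph{Cells with $k=1$.} Now every $\beta_i$ is nonconstant. By \eqref{two means}, we have $\E_y|\hat\mu(\beta_i(y))|^3<\rho_2$ unless $|\hat\mu(\beta_i)|$ takes only the values $0$ and $1$. That exception requires the critical case, and that $\beta_i$ take the values $0$ and $a/2$. Let $L_0$ be the common zero set of the $\beta_i$. In the critical case, call a cell \emph{binary} if $k=1$ and $|L_0|=|L|/2$. If every defect is exceptional, then $\gamma=|L_0|/|L|$, which is at most $1/4$ unless the cell is binary. By H\"older's inequality, the cells with $d\ge3$ that are not binary are negligible in total.

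For $d=1$ we have $\gamma=\rho_1$. For $D=\{1,2\}$ we have
$$
\gamma=(1-x)^2+x^2\,\E_y\psi(\beta_1(y)+\beta_2(y)).
$$
This equals $\rho_2$ if $\beta_1+\beta_2$ vanishes on $L$, in which case we speak of a \emph{twin} cell. Otherwise it has smaller modulus. The one-defect cells and the twin cells each contribute an expression of the form \eqref{kind}, with $\Sigma=O(1)$. For $x<1/2$ the twin cells are negligible, and for $x\ge1/2$ the one-defect cells contribute $O(\lambda_n/n)$.

For $T_{\rm iso}$, the weight of a labeling is the indicator that $u_2,\dots,u_n$ form a null set. For $T_r$, it is $\hat\mu(\beta(u_1,u_2))$ times the indicator that $u_3,\dots,u_n$ form a null set and that
$$
\beta(u_1,u_i)+\beta(u_2,u_i)=0=r\,\beta(u_1,u_i)\quad\text{for all }i\ge3.
$$
In these planted sums, thin labelings and cells with $k\ge2$ contribute $O(e^{-cn})$. So the argument for \eqref{planted} applies, with $M^\circ=T_{\rm iso}$ for one-defect cells, $M^\circ=T_a$ for twin cells, and $M^\circ=T_2$ for binary twin cells. This proves the proposition outside the critical case. In the critical case, it remains to show that $\cZ(H)$ may be replaced by the sum over the cells that are not binary.

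\emph{The critical case.} Call a labeling \emph{trivial} if its labels form a null set. We first show that the nontrivial thin labelings are negligible, even with $|w|$ in place of $w$. Only a flat $I$ with $|I|=\sqrt{|H|}/2$ needs attention. Translate it to a subgroup, so that $|I^\perp/I|=4$, and fix the labels outside $I$, in one of $e^{o(n)}$ ways.

If one of these labels has $\beta(u_i,\cdot)\not\equiv0$ on $I$, then summing over each remaining site gives at most $|I|-1+\theta$. This is negligible. Otherwise all labels lie in $I^\perp$ and have $q(u_i)=0$, so $\beta(u_i,u_{i'})=-b(u_i,u_{i'})$. If $2u_i\in I$, this value is $0$ or $a/2$. If $2u_i\notin I$, then $u_i$ generates $I^\perp/I$, and the value is a multiple of $b(u_i,u_i)=0$. Since $\hat\mu(a/2)=0$, the labeling is trivial or has weight zero.

Generating labelings are nontrivial. By Observation \ref{obs cells}, we may now replace $\cZ(H)$ by the sum, over all cells, of the weights of their nontrivial labelings. A cell contains at most $|L_0|^{n-d}$ trivial labelings. If it is not binary, then $|L_0|<\sqrt{|H|}/2$, so restoring them has a negligible effect. In a binary cell, every $\beta_i$ equals $a/2$ on $L\setminus L_0$. Hence every labeling of nonzero weight in that cell is thin, and the cell may be dropped.
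\end{proof}

We next pass to limits. Suppose first that $a$ is a power of $p$, and condition on $U_n$ modulo $p$, of corank $k$. The Schur complement of an invertible principal block of size $n-k$ is uniform among symmetric $k$ by $k$ matrices divisible by $p$. So the law of $\cok U_n$ given $k$ does not depend on $n$. Different primes are independent, and \eqref{FG} shows that for every $a$ there is a random group $\Gamma$ with
\begin{equation}\label{uniform group}
\dtv(\cok U_n,\Gamma)=O(2^{-n}).
\end{equation}
This is the limit of \cite{CKLPW,Wood}, reduced modulo $a$.

\begin{lemma}\label{lem limits}
As $n\to\infty$, the group $\cok T_{\rm iso}$ converges in distribution to $R\oplus\Gamma$, and $\cok T_r$ converges to a random group $\Gamma^{(r)}$. If $a$ is odd, then $\Gamma^{(a)}=^d(R/zR)\oplus\Gamma$, with $z$ uniform on $R$ and independent of $\Gamma$.
\end{lemma}

\begin{proof}
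The first claim holds because $T_{\rm iso}=^d0\oplus U_{n-2}$.

The matrix $T_r$ consists of three independent parts. The $2$ by $2$ corner has a law that does not depend on $n$. The $2$ by $n-3$ border has independent columns, uniform on the span of $(1,1)^T$ and $(0,r)^T$. The lower block is uniform. With probability $1-o(1)$, a change of basis in the lower block makes the border equal to those two columns followed by zeros. Now take the Schur complement of a largest invertible principal block within the last $n-5$ indices, separately at each prime. The first two rows are unchanged, and the rest of the next two rows stays uniform. As above, the law of the result, given the coranks of that last block, does not depend on $n$. These coranks converge in distribution, so $\cok T_r$ does too.

In the basis $v=e_1-e_2,\ e_1,\ e_3,\dots,e_{n-1}$, the matrix $T_a$ becomes
\begin{equation}\label{twin matrix}
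\begin{pmatrix}2z&ze_1^T\\ze_1&U\end{pmatrix},\qquad z=U_{11}+\xi,
\end{equation}
where $U$ is uniform of size $n-2$ and independent of $\xi$. For odd $a$, subtracting $v/2$ from the second basis vector splits off the entry $2z$. Given $z$ and $\xi$, the rest is uniform with one prescribed diagonal entry. By Lemma \ref{lem orbit}, that entry does not affect the limit.
\end{proof}

Let $\Gamma^+$ and $\Gamma^-$ be the limits of $\cok T^+$ and $\cok T^-$. Explicitly,
$$
(\Gamma^+,\Gamma^-)=\begin{cases}
(R\oplus\Gamma,\ \Gamma)&\text{if }x<1/2,\\
(\Gamma^{(a)},\ \Gamma^{(2)})&\text{if }x=1/2\text{ and }a\text{ is even},\\
(\Gamma^{(a)},\ \Gamma)&\text{otherwise}.
\end{cases}
$$
When $x=1/2$ and $a=2$, the matrix $M$ is uniform, and \cite{FG} applies. In every other case we have the following.

\begin{theorem}\label{thm sandpile}
Fix $x\in(0,1)$ and $a\ge2$, with $(x,a)\ne(1/2,2)$. For finite $R$-modules $G$,
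$$
\PP(S_n/aS_n\cong G)=\PP(\Gamma\cong G)+\lambda_n\big(\PP(\Gamma^+\cong G)-\PP(\Gamma^-\cong G)\big)+\varepsilon_n(G),
$$
where $\sum_G|\varepsilon_n(G)|=o(\lambda_n)$. Moreover
$$
\dtv(S_n/aS_n,\Gamma)\sim C_{a,x}\,\lambda_n,\qquad C_{a,x}:=\dtv(\Gamma^+,\Gamma^-)>0.
$$
\end{theorem}

\begin{proof}
On a countable set, convergence in distribution implies convergence in total variation. So the expansion follows from Proposition \ref{prop graph}, \eqref{uniform group} and Lemma \ref{lem limits}. It remains to prove that $C_{a,x}>0$. For $x<1/2$ this is clear, because $\Gamma$ can be trivial and $R\oplus\Gamma$ cannot. Let $x\ge1/2$. Passing to a divisor of $a$ cannot increase the distance, so two cases suffice.

First let $a=p$ be prime, outside the critical case. The matrix \eqref{twin matrix} is singular when $z=0$. When $z\ne0$, it is invertible with limiting probability $\pi_p$. For odd $p$ this was shown in Lemma \ref{lem limits}. For $p=2$ it holds because the $2$ by $2$ corner is invertible and has a uniform Schur complement. Thus
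\begin{equation}\label{coefficient odd}
\PP(\Gamma^+=0)-\PP(\Gamma^-=0)=-\pi_p/p.
\end{equation}

Next let $a=4$ and $x=1/2$. The cokernel is $\BZ/2\BZ$ exactly when the determinant is $2$. In the same basis, $T_2$ is obtained from \eqref{twin matrix} by adding independent uniform even numbers to all entries of the first row except the second, and symmetrically to the first column. If $z$ is odd, then both matrices have an invertible corner with a uniform Schur complement, so their cokernels have the same law. If $z$ is even, then each determinant is the first diagonal entry times $\det U$. This is zero for $T_4$. For $T_2$, it equals $2$ with limiting probability $\pi_2/2$. Thus
\begin{equation}\label{coefficient even}
\PP(\Gamma^+\cong\BZ/2\BZ)-\PP(\Gamma^-\cong\BZ/2\BZ)=-\pi_2/4.
\end{equation}
In both cases the laws of $\Gamma^+$ and $\Gamma^-$ differ.
\end{proof}

\begin{example}
Take $x=1/2$, so that $\lambda_n\sim2n^22^{-n}$, and recall that $\tau_n\equiv\det M$ modulo $a$. Then \eqref{coefficient odd} gives \eqref{trees odd}. For $a=4$ we have $\PP(\Gamma\cong\BZ/2\BZ)=\pi_2/2$, so \eqref{coefficient even} gives \eqref{trees even}.

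Proposition \ref{prop graph} also applies to invariants that the group does not determine. Take $a=3$ and $F=\chi(\det)$, and use \eqref{disc}. As $n\to\infty$ through odd values,
$$
\PP(\tau_n\equiv1\bmod3)-\PP(\tau_n\equiv2\bmod3)\sim\pi_3\,(-3)^{-(n-1)/2}.
$$
This bias is inherited from the uniform model, and it is exponentially larger than the effect of twins.
\end{example}

Choosing $a$ to be a large power of $p$, Theorem \ref{thm sandpile} gives the second term for the probability that $S_n\otimes\BZ_p$ is any one given finite group. It does not control all such groups at once.

\begin{question}
Is the total variation distance between $S_n\otimes\BZ_p$ and its limit also of order $\lambda_n$?
\end{question}

\end{document}
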